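\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}{Example}

\newcommand{\Reg}{\mathit{Regress}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Eff}{\mathit{Eff}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\Mod}{\mathit{mod}}
\newcommand{\case}{\mathit{case}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inapp}{\noindent\textbf{Proof:} In Appendix.\medskip}

\title{When three-valued states suffice for planning\\ with sensing actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how many three-valued fluents a planner with
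sensing actions needs in order to miss no solvable problem. We allow
the 0-approximation to use arbitrary Boolean functions of the current
state as fluents, chosen separately for each problem. Actions come
from a fixed finite set of schemas, which may have conditional or
nondeterministic effects and noisy sensors, and which may be combined
with STRIPS preconditions and effects. We prove that the worst-case
answer is governed by the \emph{width} of this language, the largest
size of a minimal partial assignment that a reachable belief state
rules out. If the width is $w$, then $\Theta(n^w)$ three-valued
fluents are necessary and sufficient for problems with $n$ ordinary
fluents. A state-based regression over clauses attains this bound and
is sound and complete for the full semantics. If the width is
unbounded, no polynomial number of fluents suffices. For binary
domains we classify all languages: a linear program in two variables
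decides whether the width is bounded, and if it is not, then
$2^{\Theta(n)}$ fluents are needed. We obtain the same gap for
non-binary languages that can test two fluents for equality.
\end{abstract}

\section{Introduction and Motivation}

\subsection{Introduction and Motivation}

An agent that acts with incomplete information has to represent what
it knows. The exact representation is the \emph{belief state}, the set
of states that the agent considers possible, and there are doubly
exponentially many of these. The 0-approximation of Son and Baral
\cite{SB01} keeps instead one of three values (true, false, unknown)
for each fluent, which lowers the complexity of several planning
problems \cite{BKT00}. Tuan, Baral and Son \cite{TBS04} showed how to
regress such states through STRIPS actions and sensing actions, and
proved their regression complete relative to the 0-approximation.
They accepted that the approximation can lose plans. They left
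conditional effects, nondeterministic actions and non-binary domains
for later work.

With these richer actions the loss is easy to see. Suppose a test
shows that at least one of three vials is contaminated, and the agent
then pours the first two into the third. The third vial is certainly
contaminated, but a three-valued state records nothing about it. The
natural repair is to introduce a fluent for the disjunction. More
generally, any property of the state can be made a fluent, and one
well-chosen fluent can stand for a very large formula. Thus the
incompleteness of the 0-approximation over the original fluents does
not tell us what three-valued states can do.

\emph{In this paper we study how many three-valued fluents are needed
to lose no solvable problem, when the fluents may be arbitrary
functions of the current state and may be chosen anew for each
problem.} We take the worst case over the problems of a fixed action
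language. A language is any finite set of action schemas. A problem
may apply them to any fluents, and may add STRIPS preconditions, and
STRIPS effects for each observed outcome.

Our answer is that, in this worst case, no choice of fluents is better
than clauses. Call the size of the longest irredundant clause that an
agent can come to know the \emph{width} of the language. When the
width is bounded, one fluent for each clause of at most that size is
enough, and no other choice saves more than a constant factor. When it
is unbounded, every polynomial number of fluents fails.

The main contributions of the paper are:
\begin{itemize}
\item A matching upper and lower bound of $\Theta(n^w)$ three-valued
  fluents for every language of width $w$, and a superpolynomial lower
  bound for every language of unbounded width, over any finite set of
  values (Theorem~\ref{thm:main});
\item A classification of all binary languages by a linear program in
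  two variables: the number of fluents needed is polynomial if the
  program is feasible and $2^{\Theta(n)}$ if it is not
  (Theorem~\ref{thm:binary});
\item The same gap for non-binary languages with an equality test,
  derived from a theorem of Barto (Theorem~\ref{thm:nu}); and
\item A regression operator and a planning algorithm that are sound,
  and complete for the full semantics, on every language of bounded
  width (Theorems~\ref{thm:sound}, \ref{thm:complete}
  and~\ref{thm:algo}).
\end{itemize}

The lower bounds concern fluents that describe the world. They do not
apply to a representation that stores the history, or an arbitrary
code for the belief state. Parity effects show the difference. Their
belief states are systems of linear equations and fit in $O(n^2)$
bits, yet they need exponentially many three-valued fluents
(Corollary~\ref{cor:effects}).

\subsection{Related Work}

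Earlier work on the completeness of three-valued reasoning gives
sufficient conditions. The papers \cite{PL02,LL05} identify action
theories for which it is enough to keep track of literals. Son and Tu
\cite{ST06} restore completeness by splitting the initial knowledge
into several partial states. The complete methods of
\cite{PG09,BG14} have a cost that is exponential in a width parameter.
Their parameters are syntactic properties of a single problem and
differ from ours. The papers \cite{AR03,KR06} identify actions under
which a belief state remains a conjunction of small constraints, and
our upper bound rests on the same idea. Regression over partial states
remains in use in planners \cite{MBM14,LM26}. We know of no earlier
lower bound in this setting that holds for every choice of fluents.

Adding defined fluents to a three-valued state is familiar in program
analysis, through instrumentation predicates \cite{SRW02} and
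Cartesian abstraction \cite{BPR01}.

Our proofs adapt three ideas from other areas. Lemma~\ref{lem:cover}
is a version, for sets of a fixed size, of the covering bound for
unique disjointness \cite{Raz92,Wolf03}; its inductive proof is in the
spirit of Kaibel and Weltge \cite{KW15}. The weights in
Section~\ref{sec:binary} are modelled on the linear program for q-Horn
formulas \cite{BCHS94}, with the difference that we weigh the old and
the new value of a fluent separately. Section~\ref{sec:nu} uses the
known connection between short clauses and near-unanimity operations
\cite{BP75,JCC98}, together with the results and the chain formulas of
\cite{Bar13,BB17,KKMM18}.

\section{Background: Action Languages and Three-Valued States}

\subsection{Action and Plan Representation}

Fluents take values in a finite set $D\supseteq\{0,1\}$. The domain is
\emph{binary} if $D=\{0,1\}$. A \emph{literal} has the form $x=c$. A
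\emph{partial assignment} is a set of literals on distinct fluents,
and a \emph{state} is an assignment to all fluents. A \emph{belief
state} is a set of states.

\begin{definition}[Action Language]
A \emph{schema} of arity $k$ is a list $T_1,\ldots,T_r$ of non-empty
relations $T_o\subseteq D^k\times D^k$, called its \emph{outcomes},
such that every $u\in D^k$ has $(u,u')\in T_o$ for some $o$ and $u'$.
A \emph{language} $L$ is a finite set of schemas. It always contains
the following schemas of arity one:
\begin{itemize}
\item $\mathit{set}_c$, for each $c\in D$, with the single outcome
  $D\times\{c\}$;
\item $\mathit{read}$, with one outcome $\{(c,c)\}$ for each $c\in D$.
\end{itemize}
\end{definition}

An \emph{action} $a$ consists of a schema, a tuple $K_a$ of $k$
distinct fluents, a partial assignment $\Pre_a$, and a partial
assignment $\Eff_{a,o}$ for each outcome $o$. Suppose $a$ is executed
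in a state $s$ that gives $K_a$ the values $u$. The environment picks
$o$ and $u'$ with $(u,u')\in T_o$. The fluents $K_a$ take the values
$u'$, and then the literals of $\Eff_{a,o}$ are made true. We call the
resulting state an \emph{$o$-successor} of $s$. The agent observes $o$
and nothing else.

The schemas $\mathit{set}_c$ and $\mathit{read}$ give the STRIPS
actions and the sensing actions of \cite{TBS04}, with one fluent
sensed at a time. Other schemas give conditional effects, hidden
nondeterminism and, when outcomes overlap, noisy sensors.

A \emph{problem} in $L$ is a tuple $P=\langle A,O,I,G\rangle$, where
$A$ is a finite set of fluents, $O$ is a finite set of actions with
schemas in $L$, and $I$ and $G$ are partial assignments. The initial
belief state $B_I$ consists of the states that extend $I$.

Figure~\ref{fig:vials} shows the schemas of our running example. Each
fluent is a vial, and the value $1$ means that it is contaminated.

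\begin{figure}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
\textbf{Schema} & \textbf{New values} & \textbf{Observation}\\ \hline\hline
$\mathit{pour}(x,y)$ & $x'=0,\ y'=x\vee y$ & none\\
$\mathit{divide}(x,y)$ & $x'=x,\ y'=x$ & none\\
$\mathit{spill}(x,y)$ & $x'=x,\ y'=x\vee y$ & none\\
$\mathit{pool}(x,y,z)$ & unchanged & whether $x\vee y\vee z$\\ \hline
\end{tabular}
\caption{Schemas of the ``Vials'' domain.}\label{fig:vials}
\end{figure}

An action $a$ is \emph{executable} in a belief state $B$ if every
state of $B$ extends $\Pre_a$. The progression $\Phi_o(a,B)$ is the
set of $o$-successors of the states of $B$. The belief states obtained
from $B_I$ by repeated progression through executable actions are
\emph{reachable}.

\begin{definition}[Conditional Plan]
A plan is either $[\ ]$ or
$a;\case(1\to c_1,\ldots,r\to c_r)$, where $a$ is an action with $r$
outcomes and the $c_o$ are plans.
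\begin{itemize}
\item $[\ ]$ \emph{works from} $B$ if every state of $B$ extends $G$.
\item $a;\case(1\to c_1,\ldots,r\to c_r)$ \emph{works from} $B$ if $a$
  is executable in $B$ and each $c_o$ works from $\Phi_o(a,B)$.
\end{itemize}
A \emph{solution} of $P$ is a plan that works from $B_I$.
\end{definition}

This is the full semantics. A plan that works from $B$ works from
every subset of $B$, and every plan works from the empty set.

\subsection{Three-Valued States}

A \emph{defined fluent} is an arbitrary set of states, and a
\emph{vocabulary} $V$ is a set of defined fluents. An \emph{a-state}
over $V$ is a pair $\sigma=\langle T,F\rangle$ of disjoint subsets of
$V$, the fluents known to be true and known to be false. Its set of
models $\Mod(\sigma)$ consists of the states that lie in every member
of $T$ and in no member of $F$.

We want our lower bound to hold for every way of computing with
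a-states. So we ask only that the plan can be annotated with them
correctly.

\begin{definition}[Certified Plan]\label{def:cert}
Let $\sigma$ be an a-state over $V$.
\begin{itemize}
\item $[\ ]$ is \emph{certified from} $\sigma$ if every state of
  $\Mod(\sigma)$ extends $G$.
\item $a;\case(1\to c_1,\ldots,r\to c_r)$ is \emph{certified from}
  $\sigma$ if $a$ is executable in $\Mod(\sigma)$ and each non-empty
  set $\Phi_o(a,\Mod(\sigma))$ is contained in $\Mod(\sigma_o)$ for
  some a-state $\sigma_o$ over $V$ from which $c_o$ is certified.
\end{itemize}
A \emph{$V$-solution} is a plan that is certified from some $\sigma$
with $B_I\subseteq\Mod(\sigma)$.
\end{definition}

A plan found by sound steps of progression or regression over a-states
is a $V$-solution, however much time those steps take. By induction, a
plan certified from $\sigma$ works from $\Mod(\sigma)$. Hence every
$V$-solution is a solution.

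\begin{definition}[Number of Fluents Needed]
$v_L(n)$ is the least $M$ such that every solvable problem in $L$ with
$n$ fluents has a $V$-solution for some vocabulary $V$ with
$|V|\le M$.
\end{definition}

Note that $V$ may depend on the whole problem, and that it needs to
certify only one plan. Constants in asymptotic notation may depend on
$L$.

\section{Regression and Its Relation with Progression}

In this section we define regression over clauses, prove it sound, and
give a condition under which it is complete. We then show that its
vocabulary cannot be improved.

A partial assignment $z$ is a \emph{nogood} of $B$ if no state of $B$
extends it. In other words, the agent knows the clause that negates
$z$. Fix $w\ge1$. A \emph{p-state of width $w$} is a set $\delta$ of
partial assignments of size at most $w$, and $\Mod(\delta)$ is the set
of states that extend none of them. Thus $\delta$ is the a-state
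$\langle\emptyset,\delta\rangle$ over the vocabulary $V_w$ of all
conjunctions of at most $w$ literals on distinct fluents. With $n$
fluents,
\[
|V_w|=\sum_{j\le w}\binom nj|D|^j .
\]

We say that $\delta$ \emph{blocks} a partial assignment $u$ if some
member of $\delta$ is a subset of $u$. It \emph{entails} a partial
assignment $p$ if it blocks $\{x=c'\}$ whenever $(x=c)\in p$ and
$c'\ne c$. The p-state $\{\emptyset\}$ blocks everything, and serves
for outcomes that cannot occur.

Whether a state has an $o$-successor under $a$ that extends $z$
depends only on its values on $K_a$ and on the fluents of $z$. Let
$\pre(a,o,z)$ be the set of assignments to these fluents for which it
has one.

\begin{definition}[Regression]
Let $a$ have $r$ outcomes. $\Reg(a,\delta_1,\ldots,\delta_r)$ is the
set of p-states $\delta$ of width $w$ such that
\begin{itemize}
\item $\delta$ entails $\Pre_a$; and
\item $\delta$ blocks every member of $\pre(a,o,z)$, for every $o$ and
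  every $z\in\delta_o$.
\end{itemize}
$\Reg^*([\ ])$ is the set of p-states of width $w$ that entail $G$.
For $c=a;\case(1\to c_1,\ldots,r\to c_r)$, the set $\Reg^*(c)$ is the
union of $\Reg(a,\delta_1,\ldots,\delta_r)$ over all choices of
$\delta_o\in\Reg^*(c_o)$. A \emph{regression solution of width $w$} is
a plan $c$ with $B_I\subseteq\Mod(\delta)$ for some
$\delta\in\Reg^*(c)$.
\end{definition}

Unlike the operator of \cite{TBS04}, ours returns a set of p-states,
since a conditional effect can be secured in several ways.

\begin{example}[Vials]
Let $a=\mathit{pour}(x,y)$ and $\delta_1=\{\{y=0\}\}$, which says that
$y$ is contaminated. The only member of $\pre(a,1,\{y=0\})$ is
$\{x=0,y=0\}$. For $w=1$ we can regress to $\{\{x=0\}\}$ or to
$\{\{y=0\}\}$. For $w\ge2$ we can also regress to $\{\{x=0,y=0\}\}$,
which says that one of the two vials is contaminated.\hfill$\Box$
\end{example}

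\subsection{Soundness Result}

\begin{theorem}[Soundness of Regression]\label{thm:sound}
Every regression solution of width $w$ is a $V_w$-solution, and hence
a solution.
\end{theorem}
\inapp

\subsection{Completeness Result}

Completeness depends on the belief states that the language can
produce. A \emph{step} applies one outcome of a schema to a tuple of
distinct fluents. A \emph{derivation} is a sequence of steps that
leads from the set of all states to a non-empty belief state. Every
non-empty reachable belief state has a derivation, since initial
literals and STRIPS effects can be written as $\mathit{set}_c$ steps.
Conversely, the result of a derivation is reachable in some problem.

\begin{definition}[Width]
The width of a belief state is the largest size of an
inclusion-minimal nogood of it, or $0$ if it has none. The width of
$L$ is the supremum of the widths of the belief states that have a
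derivation in $L$, on any number of fluents.
\end{definition}

\begin{theorem}[Completeness of Regression]\label{thm:complete}
Suppose that every reachable belief state of $P$ has width at most
$w$. Then every solution of $P$ is a regression solution of width $w$.
\end{theorem}
\inapp

It follows that $v_L(n)=O(n^w)$ if $L$ has width $w$. Taking $w=n$
gives $v_L(n)\le(|D|+1)^n$ for every language.

\subsection{Optimality Result}

One long clause can be captured by one defined fluent, so large width
does not by itself force a large vocabulary. We therefore let the
environment choose where the clause lies. There will be $w$ blocks of
$m$ fluents, and the clause will use one fluent from each block. The
difficulty is that a single defined fluent may be useful for many of
the $m^w$ placements. The next lemma limits how useful it can be.

Write $[m]=\{1,\ldots,m\}$, and let $U=(U_1,\ldots,U_w)$ with
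$U_i\subseteq[m]$. A tuple $\alpha\in[m]^w$ is \emph{inside} $U$ if
$\alpha_i\in U_i$ for all $i$. It is \emph{next to} $U$ if
$\alpha_i\notin U_i$ for exactly one $i$. For $S\subseteq[m]^w$, let
$X(S,U)=0$ if some member of $S$ is next to $U$. Otherwise let
$X(S,U)$ be the number of members of $S$ inside $U$.

\begin{lemma}[Covering]\label{lem:cover}
If $U_1,\ldots,U_w$ are independent and uniformly random subsets of
$[m]$, then $\E\,X(S,U)\le1$ for every $S\subseteq[m]^w$.
\end{lemma}
\inapp

\begin{proposition}[Hard Problems]\label{prop:hard}
Suppose that a derivation in $L$ with $t$ steps on $n_0$ fluents
yields a belief state with a minimal nogood of size $w\ge1$. For every
$m\ge2$ there is a solvable problem in $L$, with at most
$n_0+2wm+O(\log(t+wm))$ fluents and of size polynomial in $n_0$, $t$
and $m$, that has no $V$-solution unless
\[
2|V|\ge(m/2)^w .
\]
\end{proposition}
\inapp

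The proof uses the a-state at only one moment of each execution. The
bound therefore holds even if the agent reasons exactly before and
after that moment.

\begin{theorem}[Optimality of Clauses]\label{thm:main}
Let $L$ be a language over any finite set of values.
\begin{enumerate}
\item If $L$ has finite width $w$, then $v_L(n)=\Theta(n^w)$.
\item If $L$ has unbounded width, then $v_L(n)$ grows faster than
  every polynomial.
\end{enumerate}
\end{theorem}
\inapp

The bound extends in part to sets of partial states, as used in
\cite{ST06}, and to fluents that refer to the initial state, as used
in \cite{PG09}.

\begin{corollary}\label{cor:robust}
\leavevmode
\begin{enumerate}
\item Suppose that Definition~\ref{def:cert} allows, in place of each
  a-state, a set of at most $K$ a-states that stands for the union of
  their models. Then the problem of Proposition~\ref{prop:hard}
  requires $(2|V|)^K\ge(m/2)^w$.
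\item Suppose that $L$ contains the schema $\mathit{forget}$, whose
  only outcome is $D\times D$. Then the lower bounds of
  Theorem~\ref{thm:main} hold even if defined fluents may depend on
  both the initial and the current state.
\end{enumerate}
\end{corollary}
\inapp

\section{Languages of Bounded Width}

Width refers to derivations of every length on any number of fluents.
We now give tests that look only at the schemas.

\subsection{Binary Domains}\label{sec:binary}

Let $D=\{0,1\}$. We view an outcome as a relation on the \emph{old}
values $x_1,\ldots,x_k$ and the \emph{new} values $x'_1,\ldots,x'_k$.
A \emph{prime implicate} of the outcome is a disjunction of literals
on distinct ones of these $2k$ variables that holds throughout the
relation, while no proper part of it does.

\begin{definition}[Balanced Language]
Given numbers $\theta_0$ and $\theta_1$, give each new literal $x'=c$
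the weight $\theta_c$, and each old literal $x=1-c$ the weight
$1-\theta_c$. A binary language is \emph{balanced} if there are
$\theta_0,\theta_1\in(0,1]$ under which every prime implicate of every
outcome has total weight at most $1$.
\end{definition}

This is a finite system of linear inequalities in two unknowns, so it
is decidable. Intuitively, resolving a clause about one action with a
clause about a later action removes a literal $x'=c$ and a literal
$x=1-c$. Their weights add up to $1$, so the resolvent again weighs at
most $1$.

\begin{theorem}[Classification of Binary Languages]\label{thm:binary}
Let $L$ be a binary language.
\begin{enumerate}
\item If $L$ is balanced with $\theta_0,\theta_1$, then it has width
  $w\le1/\min(\theta_0,\theta_1)$, and $v_L(n)=\Theta(n^w)$.
\item If $L$ is not balanced, then $v_L(n)=2^{\Theta(n)}$.
\end{enumerate}
\end{theorem}
\inapp

\begin{example}[Vials, cont'd]\label{ex:weights}
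Figure~\ref{fig:weights} lists the prime implicates that decide the
test. The language with $\mathit{pour}$ and $\mathit{pool}$ is
balanced with $(\theta_0,\theta_1)=(1,1/3)$. The language with
$\mathit{divide}$ and $\mathit{pool}$ is balanced with $(2/3,1/3)$.
Since $\mathit{pool}$ creates a minimal nogood of size three, both
need $\Theta(n^3)$ fluents. The language with $\mathit{pour}$ and
$\mathit{divide}$ needs $2^{\Theta(n)}$ fluents. So does the language
with $\mathit{spill}$ alone, which is the conditional effect ``if $x$
then make $y$ true''.\hfill$\Box$
\end{example}

\begin{figure}[h]
\centering
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Schema} & \textbf{Prime implicate} & \textbf{Weight} & \textbf{Requirement}\\ \hline\hline
$\mathit{pour}$ & $x{=}1\vee y{=}1\vee y'{=}0$ & $2-\theta_0$ & $\theta_0=1$\\
$\mathit{divide}$ & $x'{=}1\vee y'{=}0$ & $\theta_0+\theta_1$ & $\theta_0+\theta_1\le1$\\
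$\mathit{spill}$ & $x'{=}1\vee y{=}1\vee y'{=}0$ & $1+\theta_1$ & cannot be met\\
$\mathit{pool}$ & $x'{=}1\vee y'{=}1\vee z'{=}1$ & $3\theta_1$ & $\theta_1\le1/3$\\
$\mathit{pool}$ & $x{=}1\vee y{=}1\vee z{=}1$ & $3-3\theta_0$ & $\theta_0\ge2/3$\\ \hline
\end{tabular}
\caption{Weights in the ``Vials'' domain.}\label{fig:weights}
\end{figure}

\begin{corollary}[Deterministic Assignments]\label{cor:effects}
Suppose that every schema of a binary language $L$, other than
$\mathit{set}_c$ and $\mathit{read}$, performs
$y:=f(x_1,\ldots,x_k)$, where $y$ is not among the $x_i$ and the $x_i$
keep their values. If each $f$ depends on at most one argument, then
$v_L(n)=O(n^2)$. Otherwise $v_L(n)=2^{\Theta(n)}$.
\end{corollary}
\inapp

\subsection{Non-Binary Domains with an Equality Test}\label{sec:nu}

A language \emph{has an equality test} if one of its schemas has the
outcome $\{((c,c),(c,c))\mid c\in D\}$. A \emph{polymorphism} of $L$
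is an operation on $D$ under which every outcome is closed, the
operation being applied to each coordinate. An operation with at least
three arguments is \emph{near-unanimity} if it returns $c$ whenever at
most one argument differs from $c$.

\begin{theorem}\label{thm:nu}
Let $L$ be a language with an equality test. For $k\ge2$, $L$ has
width at most $k$ if and only if it has a near-unanimity polymorphism
with $k+1$ arguments. If it has no near-unanimity polymorphism, then
$v_L(n)=2^{\Theta(n)}$.
\end{theorem}
\inapp

The equality test cannot be dropped from the first statement. The
language with $\mathit{pour}$ and $\mathit{pool}$ has width three. A
near-unanimity polymorphism of it would also preserve
$\mathit{divide}$ and would bound the width of all three schemas
together, contrary to Example~\ref{ex:weights}.

\section{Conditional Planning Using Regression}

The search procedure of \cite{TBS04} carries over to our operator. It
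maintains a set $N$ of pairs $\langle c,\delta\rangle$ with
$\delta\in\Reg^*(c)$. Plans are stored as graphs that share their
subplans.

\begin{algorithm}
$\mathbf{Solve}(P,w)$, where $P=\langle A,O,I,G\rangle$.
\begin{enumerate}
\item Let $N$ consist of all $\langle[\ ],\delta\rangle$ where
  $\delta$ is a p-state of width $w$ that entails $G$.
\item If some $\langle c,\delta\rangle\in N$ is such that every member
  of $\delta$ contradicts $I$, return $c$.
\item Look for an action $a$, pairs
  $\langle c_o,\delta_o\rangle\in N$ for its outcomes, and a p-state
  $\delta\in\Reg(a,\delta_1,\ldots,\delta_r)$ that does not occur in
  $N$. If they exist, add
  $\langle a;\case(1\to c_1,\ldots,r\to c_r),\delta\rangle$ to $N$ and
  go to step 2.
\item Report that there is no solution.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Let $L$ have finite width $w$, and let $P$ be a problem in $L$ with
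$n$ fluents. Then $\mathbf{Solve}(P,w)$ stops in time
$2^{O(n^w)}|P|^{O(1)}$. It returns a solution if $P$ has one, and
otherwise reports that there is none.
\end{theorem}
\inapp

\section{Conclusion and Future Work}

We asked when three-valued states can be made complete by a better
choice of fluents. In the worst case over the problems of a language,
a polynomial number of fluents suffices exactly when the width is
bounded, and clauses are then optimal up to a constant factor. For
these languages, regression over partial states extends to conditional
effects, nondeterminism and non-binary values without losing plans.
For binary languages, and for languages with an equality test, the
only other possibility is exponential growth.

Several questions remain open. For non-binary languages without an
equality test we have no procedure that decides whether the width is
bounded, and our lower bound in the unbounded case is only
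superpolynomial. For balanced languages the weights bound the width,
but we have not shown how to compute it exactly.
Corollary~\ref{cor:robust} gives no superpolynomial bound when the
agent may keep $n$ or more a-states. Lastly, we have not treated
static causal laws.

\appendix
\section*{APPENDIX}
\setcounter{section}{1}
\setcounter{theorem}{0}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
We show by induction on $c$ that $c$ is certified from every
$\delta\in\Reg^*(c)$. No state of $\Mod(\delta)$ extends a partial
assignment that $\delta$ blocks. Hence every state of $\Mod(\delta)$
extends each partial assignment that $\delta$ entails. This settles
the case $c=[\ ]$.

Now let $\delta\in\Reg(a,\delta_1,\ldots,\delta_r)$ with
$\delta_o\in\Reg^*(c_o)$. Then $a$ is executable in $\Mod(\delta)$.
If $s\in\Mod(\delta)$ had an $o$-successor extending some
$z\in\delta_o$, then $s$ would extend a member of $\pre(a,o,z)$, which
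$\delta$ blocks. So $\Phi_o(a,\Mod(\delta))\subseteq\Mod(\delta_o)$,
and the inductive hypothesis applies to $c_o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
For a reachable $B$, let $\delta(B)$ be the set of its nogoods of size
at most $w$. Every nogood contains a minimal one, so $\delta(B)$
blocks every nogood of $B$. In particular, it entails every partial
assignment that all states of $B$ extend. We show by induction on $c$
that $\delta(B)\in\Reg^*(c)$ whenever $c$ works from $B$.

If $c=[\ ]$, then $\delta(B)$ entails $G$. Otherwise let $a$ be the
first action of $c$, and put $B_o=\Phi_o(a,B)$. Then $\delta(B)$
entails $\Pre_a$, and $\delta(B_o)\in\Reg^*(c_o)$ by the inductive
hypothesis. If $z\in\delta(B_o)$, then no state of $B$ has an
$o$-successor extending $z$. Hence each member of $\pre(a,o,z)$ is a
nogood of $B$ and is blocked by $\delta(B)$. This completes the
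induction. The theorem follows since $B_I\subseteq\Mod(\delta(B_I))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use induction on $w$. For $w=0$ the set $S$ has at most one member.
For $w\ge1$ write $U=(U_1,U')$. Put
$S_j=\{\beta\mid(j,\beta)\in S\}$, and $S_R=\bigcup_{j\in R}S_j$ for
$R\subseteq[m]$. We claim that for every fixed $U'$,
\begin{equation}\label{eq:step}
\E_{U_1}X(S,U)\le\E_R\,X(S_R,U'),
\end{equation}
where $R$ is a uniformly random subset of $[m]$. Averaging over $U'$
and applying the inductive hypothesis to each $S_R$ then proves the
lemma.

Let $J$ be the set of $j$ for which $S_j$ has a member inside $U'$.
Let $H$ be the set of $j$ for which $S_j$ has a member next to $U'$.
Let $W$ be the set of members of $S_{[m]}$ inside $U'$. The set $S$
has no member next to $U$ exactly when $J\subseteq U_1$ and
$H\cap U_1=\emptyset$. So the left side of \eqref{eq:step} is $0$ if
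$J$ and $H$ meet. Assume that they are disjoint. At most $|J||W|$
members of $S$ are inside $U$, so the left side is at most
\[
2^{-|J|-|H|}\,|J|\,|W|\le2^{-|H|-1}|W| .
\]
On the right side, $S_R$ has no member next to $U'$ exactly when
$R\cap H=\emptyset$. Each $\beta\in W$ lies in some $S_j$ with
$j\in J$, and then $j\notin H$. It is counted in $X(S_R,U')$ whenever
$j\in R$ and $R\cap H=\emptyset$, which has probability $2^{-|H|-1}$.
So the right side is at least $2^{-|H|-1}|W|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let the derivation use the fluents $f_1,\ldots,f_{n_0}$, and let the
minimal nogood be $\{f_1=z_1,\ldots,f_w=z_w\}$. Let $R\subseteq D^w$
be the projection of the derived belief state to $f_1,\ldots,f_w$.
Then $z=(z_1,\ldots,z_w)\notin R$. By minimality, for each $i$ there
is $z'_i\ne z_i$ such that replacing $z_i$ by $z'_i$ in $z$ gives a
member of $R$.

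\smallskip\noindent\emph{The problem.}
Put $\ell=\lceil\log_2m\rceil$ and fix a map from $D^\ell$ onto $[m]$.
The fluents are:
\begin{itemize}
\item \emph{slots} $x_{i,j}$ for $i\in[w]$ and $j\in[m]$;
\item \emph{work fluents} $f_{w+1},\ldots,f_{n_0}$;
\item for each $i\in[w]$, a \emph{selector} of $\ell$ fluents, whose
  values encode some $\alpha_i\in[m]$;
\item a binary counter, and a fluent $g$.
\end{itemize}
Initially the counter and $g$ are $0$ and the other fluents are
unknown. The goal is $g=1$. Every action requires one value of the
counter, and each of its outcomes sets the counter to the next value.
Successive values of the counter enable the following actions.
\begin{enumerate}
\item The fluents of the selectors are read, one at a time.
\item The steps of the derivation are carried out in order, with
  $x_{i,\alpha_i}$ in place of $f_i$ for $i\le w$. For each step there
  is one action for each setting of the selectors that the step
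  involves, and that setting is part of its precondition. Every
  outcome other than the one used in the derivation sets $g=1$.
\item One action sets all selector fluents and work fluents to $0$.
\item For $i=1,\ldots,w$ in turn, the agent reads one slot $x_{i,j}$
  of its choice. Every outcome other than $z_i$ sets $g=1$.
\end{enumerate}
No action is enabled after that. Since arities are bounded, each step
gives polynomially many actions in $m$. The problem thus has the
stated size and number of fluents. It is solvable: the agent stops as
soon as $g=1$, and reads the slots $x_{i,\alpha_i}$ in stage 4. These
slots cannot all show $z_i$, because $z\notin R$.

\smallskip\noindent\emph{The a-states after stage 3.}
Take a $V$-solution, with its a-states, and fix $\alpha\in[m]^w$.
Follow the plan along readings that encode $\alpha$, and then along
the outcomes of the derivation. On this path the true belief state is
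non-empty, has $g=0$, and is contained in the models of the current
a-state. So the plan cannot stop, and in stages 1 to 3 it must take
the only action executable in the true belief state.

Let $\sigma_\alpha$ be the a-state after stage 3, and let $c_\alpha$
be the remaining plan. Let $Y$ be the set of states in which all
fluents other than the slots have the values that they have after
stage 3. This set does not depend on $\alpha$. The unselected slots
have not been touched, so the true belief state is
\[
B_\alpha=\{s\in Y\mid(s(x_{1,\alpha_1}),\ldots,s(x_{w,\alpha_w}))\in R\}.
\]
We have $B_\alpha\subseteq\Mod(\sigma_\alpha)$, and $c_\alpha$ works
from $\Mod(\sigma_\alpha)$. We claim that
\begin{equation}\label{eq:exclude}
\text{no $s\in Y$ with $s(x_{i,\alpha_i})=z_i$ for all $i$ belongs to
$\Mod(\sigma_\alpha)$.}
\end{equation}
Fix $i$. Consider the state of $B_\alpha$ in which
$x_{i,\alpha_i}=z'_i$ and every other slot $x_{h,j}$ has the value
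$z_h$. From this state, $c_\alpha$ first observes
$z_1,\ldots,z_{i-1}$. It must then read $x_{i,\alpha_i}$, since
otherwise $g$ is never set. But the choices of a plan depend only on
its observations. So from a state $s$ as in \eqref{eq:exclude},
$c_\alpha$ reads $x_{1,\alpha_1},\ldots,x_{w,\alpha_w}$, observes $z$,
and fails. This proves the claim.

\smallskip\noindent\emph{Counting.}
Let $V'$ consist of the members of $V$ and their complements. For
$\varphi\in V'$ put
$S_\varphi=\{\alpha\mid B_\alpha\subseteq\varphi\}$. For
$U=(U_1,\ldots,U_w)$, let $s_U\in Y$ give $x_{i,j}$ the value $z_i$ if
$j\in U_i$, and the value $z'_i$ otherwise. If $\beta$ is next to $U$,
then $s_U\in B_\beta$.

Suppose that $\alpha$ is inside $U$. By \eqref{eq:exclude},
$s_U\notin\Mod(\sigma_\alpha)$. So some $\varphi\in V'$ contains
$\Mod(\sigma_\alpha)$ but not $s_U$. Then $\alpha\in S_\varphi$.
Moreover, no $\beta\in S_\varphi$ is next to $U$, as that would give
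$s_U\in B_\beta\subseteq\varphi$. Hence $\alpha$ is counted in
$X(S_\varphi,U)$. It follows that for every $U$,
\[
|U_1|\cdots|U_w|\le\sum_{\varphi\in V'}X(S_\varphi,U).
\]
Taking expectations and using Lemma~\ref{lem:cover}, we obtain
$(m/2)^w\le|V'|\le2|V|$.
\end{proof}

The proof is unaffected if we add fluents that are initially $0$ and
never change. We can therefore pad the problem to any larger number of
fluents.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorems~\ref{thm:sound}
and~\ref{thm:complete}. For the lower bounds, fix a derivation that
yields a minimal nogood of size $w$. Its $n_0$ and $t$ are constants.
For large $n$, Proposition~\ref{prop:hard} with
$m=\lfloor n/(3w)\rfloor$ uses at most $n$ fluents, and gives
$v_L(n)=\Omega(n^w)$. If the width is unbounded, this holds for
arbitrarily large $w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
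(1) In the counting argument, let $V'$ consist of the unions of $K$
sets, each a member of $V$ or the complement of one, with repetitions
allowed. If $s_U$ is a model of none of the a-states, choose for each
of them a set that contains its models but not $s_U$. The union of
these sets contains $B_\alpha$ but not $s_U$. The rest of the argument
is unchanged, and $|V'|\le(2|V|)^K$.

(2) Let all fluents be $0$ initially. Add a first stage that applies
$\mathit{forget}$ to each slot, work fluent and selector fluent. The
counter still has $O(\log n)$ bits. There is now only one initial
state, so a function of the initial and the current state is a
function of the current state.
\end{proof}

We say that $L$ has \emph{linear growth} if for every $j$ there is a
derivation with $O(j)$ fluents and steps that yields a belief state of
width at least $j$.

\begin{lemma}\label{lem:linear}
If $L$ has linear growth, then $v_L(n)=2^{\Theta(n)}$.
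\end{lemma}

\begin{proof}
The minimal nogood has size between $j$ and $O(j)$.
Proposition~\ref{prop:hard} with $m=4$ gives a problem with $O(j)$
fluents that requires $2|V|\ge2^j$. The upper bound is
$v_L(n)\le(|D|+1)^n$.
\end{proof}

The next three lemmas concern binary languages. We picture a
derivation as a network. A \emph{wire} is a fluent during a maximal
interval in which no step is applied to it. It starts at the beginning
of the derivation or at a new variable of a step. It ends at an old
variable of a step or at the end of the derivation. A \emph{run}
assigns values to the wires so that every step gets a tuple of its
outcome. The derived belief state consists of the final values of the
runs.

\begin{lemma}\label{lem:balanced}
Let $L$ be balanced with $\theta_0,\theta_1$. If
$x_1{=}c_1\vee\cdots\vee x_r{=}c_r$ is a prime implicate of a derived
belief state, then $\theta_{c_1}+\cdots+\theta_{c_r}\le1$.
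\end{lemma}

\begin{proof}
Suppose that the sum exceeds $1$, so that $r\ge2$. We construct a run
whose final values falsify the clause, which is a contradiction.

As the clause is prime, for each $i$ there is a run $\rho_i$ whose
final values satisfy the $i$-th literal and no other. Choose positive
$\mu_1,\ldots,\mu_r$ with sum $1$ and $\mu_i<\theta_{c_i}$. These
conditions describe a non-empty open part of the simplex. So we can
also arrange that no proper non-empty subset of the $\mu_i$ has sum
$\theta_0$ or $\theta_1$. Pick $\rho_i$ with probability $\mu_i$, and
let $p_c(e)$ be the probability that the wire $e$ has the value $c$.
Define
\[
\mathit{New}(e)=\{b\mid p_{1-b}(e)<\theta_{1-b}\},\qquad
\mathit{Old}(e)=\{b\mid p_b(e)\ge\theta_b\}.
\]
Then $b\in\mathit{Old}(e)$ if and only if $1-b\notin\mathit{New}(e)$.
So either both sets are the same singleton, or one is empty and the
other is $\{0,1\}$.

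\smallskip\noindent\emph{Claim.} Consider one step. Give some of its
old variables values from the $\mathit{Old}$ sets of their wires, and
some of its new variables values from the $\mathit{New}$ sets of their
wires. Then this partial assignment extends to a tuple of the outcome.

\smallskip
If it does not, it falsifies every literal of some prime implicate $C$
of the outcome. A new literal $x'=1-b$ of $C$ has
$b\in\mathit{New}(e)$, so its probability $p_{1-b}(e)$ is less than
its weight $\theta_{1-b}$. An old literal $x=1-b$ of $C$ has
$b\in\mathit{Old}(e)$, so its probability $1-p_b(e)$ is at most its
weight $1-\theta_b$. By the choice of the $\mu_i$, equality holds here
only if $p_b(e)=\theta_b=1$, and then the probability is $0$. Since
the weights sum to at most $1$, the probabilities of the literals of
$C$ sum to less than $1$. But $C$ holds in every run. This proves the
claim.

Let $e_i$ be the final wire of $x_i$. We have
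$p_{c_i}(e_i)=\mu_i<\theta_{c_i}$. Hence $c_i\notin\mathit{Old}(e_i)$
and $1-c_i\in\mathit{New}(e_i)$. There are two cases.
\begin{itemize}
\item $\theta_0+\theta_1\le1$. No $\mathit{New}$ set has two members,
  so no $\mathit{Old}$ set is empty. We go forward through the steps,
  giving every wire a value in its $\mathit{Old}$ set. For the initial
  wires we choose any such values. At a step, the old variables
  already have their values. We prescribe the value $b$ for each new
  variable whose $\mathit{New}$ set is $\{b\}$, and extend by the
  claim. A prescribed wire has $\mathit{Old}$ set $\{b\}$, and the
  other new wires have $\mathit{Old}$ set $\{0,1\}$, so we can
  continue. At the end no $e_i$ has the value $c_i$.
\item $\theta_0+\theta_1>1$. No $\mathit{Old}$ set has two members, so
  no $\mathit{New}$ set is empty. We go backward through the steps,
  giving every wire a value in its $\mathit{New}$ set. For the final
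  wires we choose any such values, with $1-c_i$ for $e_i$. At a step,
  the new variables already have their values. We prescribe the value
  $b$ for each old variable whose $\mathit{Old}$ set is $\{b\}$, and
  extend by the claim. As before, all the values obtained lie in the
  $\mathit{New}$ sets. The initial wires are unconstrained, so the
  result is a run.
\end{itemize}
In both cases we have a run that falsifies the clause.
\end{proof}

A \emph{clause graph} is a multigraph, with loops allowed, whose
vertices are copies of prime implicates of outcomes. Each edge joins a
new literal $x'=c$ to an old literal $y=1-c$, and no literal lies on
two edges. A literal on no edge is \emph{free}.

\begin{lemma}\label{lem:tree}
Suppose that a clause graph is a tree with $N$ vertices and $r\ge1$
free new literals. Then some derivation with $O(N)$ fluents and steps
yields a belief state with a minimal nogood of size $r$.
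\end{lemma}

\begin{proof}
Use one step for each vertex, applying the outcome to which its clause
belongs. Direct each edge from its new literal to its old literal, and
order the steps accordingly. This is possible because a tree has no
cycles. If an old variable lies on an edge, use for it the fluent that
carries the new variable at the other end. Use a fresh fluent for
every other old variable. The fluents of a step are distinct, since
each new variable feeds at most one old variable. If a fresh fluent
carries a free old literal, first apply $\mathit{set}_c$ to make that
literal false. The free new literals now refer to final values of
distinct fluents. Let $C$ be their disjunction.

Every run satisfies $C$. Otherwise each of the $N$ clauses would have
a true literal on an edge. But there are $N-1$ edges, and exactly one
of the two literals on an edge is true.

Now let $\lambda$ be a free new literal, and root the tree at its
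vertex. At the root make $\lambda$ true. At every other vertex make
true the literal on the edge to its parent. Make all other literals
false. This gives each edge a consistent value. Each clause is prime
and has exactly one true literal, so the values of its variables
extend to a tuple of its outcome. The wires that receive values in
this extension meet no other step. We thus have a run in which
$\lambda$ is the only true literal of $C$. Hence $C$ is a prime
implicate of the derived belief state, and its negation is a minimal
nogood.
\end{proof}

\begin{lemma}\label{lem:unbalanced}
A binary language that is not balanced has linear growth.
\end{lemma}

\begin{proof}
For a prime implicate $C$, let $n_c(C)$ count its new literals of the
form $x'=c$, and let $o_c(C)$ count its old literals of the form
$x=1-c$. The weight condition for $C$ is
\[
\sum_{c\in\{0,1\}}\bigl(n_c(C)-o_c(C)\bigr)\theta_c\le1-o_0(C)-o_1(C).
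\]
The conditions $\theta_c\le1$ are among these, because of
$\mathit{set}_c$. Write the system as $M\theta\le b$. It has no
solution with $\theta>0$. By Motzkin's transposition theorem
\cite[Section~7.8]{Sch86}, there is then a vector $\nu$ of
non-negative integers with $\nu^TM\ge0$ and $\nu^Tb\le0$, where
$\nu^TM$ and $\nu^Tb$ are not both zero.

Take $\nu_C$ copies of each $C$. Since $\nu^TM\ge0$, we can join all
old literals to distinct new literals and form a clause graph. Since
$\nu^Tb\le0$, this graph has at least as many edges as vertices.
Moreover, either it has more edges than vertices or it has a free new
literal.

We extract a connected clause graph $H$ that has a cycle and a free
new literal. If some component has more edges than vertices, delete an
edge on one of its cycles. The component stays connected, still has a
cycle, and gains a free new literal. Otherwise every component has
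exactly as many edges as vertices, and so has a cycle. In this case
there is a free new literal, and we take its component.

Choose a spanning tree of $H$ and an edge $e$ of $H$ outside it. Take
$j$ copies of the spanning tree. For $i<j$, join the new literal of
$e$ in copy $i$ to the old literal of $e$ in copy $i+1$. The result is
a tree with $O(j)$ vertices and at least $j$ free new literals. Nowapply Lemma~\ref{lem:tree}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
In a binary domain the minimal nogoods of a belief state are the
negations of its prime implicates. So (1) follows from
Lemma~\ref{lem:balanced} and Theorem~\ref{thm:main}, and (2) follows
from Lemmas~\ref{lem:unbalanced} and~\ref{lem:linear}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:effects}]
If each $f$ depends on at most one argument, all prime implicates have
at most two literals, and $\theta_0=\theta_1=1/2$ works.

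Let $f$ depend on at least two arguments. Call a minimal partial
assignment that forces $f=c$ a \emph{$c$-certificate}. Every
$0$-certificate conflicts with every $1$-certificate. If all
certificates had size one, they would therefore mention the same
argument, and $f$ would depend on it alone. So for some $c$ there is a
$c$-certificate of size at least two. It conflicts with a
$(1-c)$-certificate on some argument $x$.

Each $d$-certificate gives a prime implicate, which consists of $y'=d$
and the negations of the literals of the certificate. Since the
arguments keep their values, each of these negations may be written as
an old or as a new literal. A literal with the value $b$ can thus be
given the weight $\eta_b=\max(\theta_b,1-\theta_{1-b})>0$. The two
prime implicates together contain $y'=0$, $y'=1$, a literal on $x$
with each value, and at least one more literal. Their total weight
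exceeds $\theta_0+\theta_1+\eta_0+\eta_1\ge2$, so $L$ is not balanced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nu}]
Consider a conjunction of constraints of the forms $x=c$, $x=y$ and
$(\bar x,\bar y)\in T$, where $T$ is an outcome. If it is satisfiable,
its solution set is a projection of a belief state derived with a
linear number of fluents and steps. Indeed, the first two forms are
outcomes of $\mathit{read}$ and of the equality test. For the third,
take fresh fluents $\bar u$, test $\bar u=\bar x$, apply $T$ to
$\bar u$, and test $\bar u=\bar y$. A minimal nogood of a projection
is also a minimal nogood of the whole belief state.

The first statement follows by the argument of \cite{BP75}. Let $f$ be
a near-unanimity polymorphism with $k+1$ arguments. Every derived
belief state $B$ is closed under $f$. Suppose that $z$ is a minimal
nogood of $B$ with more than $k$ literals. Choose $k+1$ of them, and
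for each a state of $B$ that violates only that literal of $z$.
Applying $f$ to these states gives a state of $B$ that extends $z$, a
contradiction.

Conversely, suppose that there is no such $f$. Take one fluent for
each tuple in $D^{k+1}$. The polymorphisms with $k+1$ arguments are
the solutions of a conjunction of the above kind. The near-unanimity
condition is a partial assignment to these fluents, and it is a
nogood. Any $k$ of its literals are satisfied by a projection, because
each literal rules out at most one of the $k+1$ projections. So it
contains a minimal nogood of size greater than $k$.

For the second statement we use two published results. Ternary
operations $d_1,\ldots,d_j$ are \emph{directed J\'onsson operations}
if they satisfy the identities
\begin{gather*}
d_1(x,x,y)=x,\qquad d_j(x,y,y)=y,\qquad d_i(x,y,x)=x\quad(i\le j),\\
d_i(x,y,y)=d_{i+1}(x,x,y)\quad(i<j).
\end{gather*}
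An algebra has such term operations if and only if it generates a
congruence distributive variety \cite{KKMM18}. If the polymorphisms of
finitely many relations on a finite set generate such a variety, then
one of them is a near-unanimity operation \cite{Bar13}. So if $L$ has
no near-unanimity polymorphism, it has no directed J\'onsson
polymorphisms.

Represent a binary operation by a block of $|D|^2$ fluents. Let $Q$ be
the relation on three blocks that consists of the triples
\[
\bigl(d(x,x,y),\ d(x,y,x),\ d(x,y,y)\bigr),
\]
where $d$ ranges over the ternary polymorphisms. It is a projection of
the solution set of a fixed conjunction. Let $\pi_1$ and $\pi_2$ be
the binary projections. Taking for $d$ the three ternary projections
shows that $Q$ contains $(\pi_1,\pi_1,\pi_1)$, $(\pi_1,\pi_2,\pi_2)$
and $(\pi_2,\pi_1,\pi_2)$. Consider the conjunction, of size $O(j)$,
\[
u_0=\pi_1\ \wedge\ u_j=\pi_2\ \wedge\
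\bigwedge_{i=1}^{j}Q(u_{i-1},b_i,u_i).
\]
The assignment $b_1=\cdots=b_j=\pi_1$ is a nogood, since a solution
extending it would give directed J\'onsson polymorphisms. It stops
being a nogood if we drop any one block $b_i$: take $b_i=\pi_2$, with
$u_h=\pi_1$ for $h<i$ and $u_h=\pi_2$ for $h\ge i$. A minimal nogood
inside it therefore meets all $j$ blocks. So $L$ has linear growth,
and Lemma~\ref{lem:linear} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
There are $2^{|V_w|}=2^{O(n^w)}$ p-states, and each iteration adds a
new one. The number of outcomes of an action is bounded, so step 3 can
be done by exhaustive search within the stated time. Every pair in $N$
satisfies $\delta\in\Reg^*(c)$, and the test in step 2 says that
$B_I\subseteq\Mod(\delta)$. By Theorem~\ref{thm:sound}, a returned
plan is a solution. If step 4 is reached, then induction on $c$ shows
that every member of every $\Reg^*(c)$ occurs in $N$. So there is no
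regression solution of width $w$, and by Theorem~\ref{thm:complete}
there is no solution.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AR03} E.~Amir and S.~Russell. Logical filtering. In
\emph{Proc.\ IJCAI}, 2003.

\bibitem{BP75} K.~A. Baker and A.~F. Pixley. Polynomial interpolation
and the Chinese remainder theorem for algebraic systems.
\emph{Mathematische Zeitschrift} 143, 1975.

\bibitem{BPR01} T.~Ball, A.~Podelski and S.~K. Rajamani. Boolean and
Cartesian abstraction for model checking C programs. In
\emph{Proc.\ TACAS}, 2001.

\bibitem{BKT00} C.~Baral, V.~Kreinovich and R.~Trejo. Computational
complexity of planning and approximate planning in the presence of
incompleteness. \emph{Artificial Intelligence} 122, 2000.

\bibitem{Bar13} L.~Barto. Finitely related algebras in congruence
distributive varieties have near unanimity terms. \emph{Canadian
Journal of Mathematics} 65, 2013.

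\bibitem{BB17} L.~Barto and J.~Bul\'in. Deciding absorption in
relational structures. \emph{Algebra Universalis} 78, 2017.

\bibitem{BG14} B.~Bonet and H.~Geffner. Belief tracking for planning
with sensing: width, complexity and approximations. \emph{Journal of
Artificial Intelligence Research} 50, 2014.

\bibitem{BCHS94} E.~Boros, Y.~Crama, P.~L. Hammer and M.~Saks. A
complexity index for satisfiability problems. \emph{SIAM Journal on
Computing} 23, 1994.

\bibitem{JCC98} P.~Jeavons, D.~Cohen and M.~C. Cooper. Constraints,
consistency and closure. \emph{Artificial Intelligence} 101, 1998.

\bibitem{KW15} V.~Kaibel and S.~Weltge. A short proof that the
extension complexity of the correlation polytope grows exponentially.
\emph{Discrete \& Computational Geometry} 53, 2015.

\bibitem{KKMM18} A.~Kazda, M.~Kozik, R.~McKenzie and M.~Moore.
Absorption and directed J\'onsson terms. In \emph{Don Pigozzi on
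Abstract Algebraic Logic, Universal Algebra, and Computer Science}.
Springer, 2018.

\bibitem{KR06} T.~K.~S. Kumar and S.~Russell. On some tractable cases
of logical filtering. In \emph{Proc.\ ICAPS}, 2006.

\bibitem{LM26} C.~Little and C.~Muise. Logical regression for planning
with axioms. arXiv:2607.21414, 2026.

\bibitem{LL05} Y.~Liu and H.~J. Levesque. Tractable reasoning with
incomplete first-order knowledge in dynamic systems with
context-dependent actions. In \emph{Proc.\ IJCAI}, 2005.

\bibitem{MBM14} C.~Muise, V.~Belle and S.~A. McIlraith. Computing
contingent plans via fully observable non-deterministic planning. In
\emph{Proc.\ AAAI}, 2014.

\bibitem{PG09} H.~Palacios and H.~Geffner. Compiling uncertainty away
in conformant planning problems with bounded width. \emph{Journal of
Artificial Intelligence Research} 35, 2009.

\bibitem{PL02} R.~Petrick and H.~J. Levesque. Knowledge equivalence in
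combined action theories. In \emph{Proc.\ KR}, 2002.

\bibitem{Raz92} A.~A. Razborov. On the distributional complexity of
disjointness. \emph{Theoretical Computer Science} 106, 1992.

\bibitem{SRW02} M.~Sagiv, T.~Reps and R.~Wilhelm. Parametric shape
analysis via 3-valued logic. \emph{ACM Transactions on Programming
Languages and Systems} 24, 2002.

\bibitem{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer
Programming}. Wiley, 1986.

\bibitem{SB01} T.~C. Son and C.~Baral. Formalizing sensing actions: a
transition function based approach. \emph{Artificial Intelligence}
125, 2001.

\bibitem{ST06} T.~C. Son and P.~H. Tu. On the completeness of
approximation based reasoning and planning in action theories with
incomplete information. In \emph{Proc.\ KR}, 2006.

\bibitem{TBS04} L.-C. Tuan, C.~Baral and T.~C. Son. Regression with
respect to sensing actions and partial states. arXiv:cs/0405071, 2004.
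Short version in \emph{Proc.\ AAAI}, 2004.

\bibitem{Wolf03} R.~de Wolf. Nondeterministic quantum query and
communication complexities. \emph{SIAM Journal on Computing} 32, 2003.

\end{thebibliography}

\end{document}
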